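# Window Averages Determine Stochastic Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares on fixed-width time windows can erase the drift of a stochastic differential equation, and exact snapshots at a fixed rate can fail to determine it. We prove that the windows themselves lose nothing. For every smooth elliptic diffusion reflected in a bounded domain, the law of its averages over consecutive windows of one width determines the domain, the drift and the diffusion tensor. The dimension is arbitrary, reversibility is not assumed, and there are no exceptional generators or widths. The conclusion holds, up to a translation, under i.i.d. observation noise of completely unknown law, which is determined as well. It yields consistent recovery of the continuous-time generator from one trajectory at fixed width and fixed noise level, with exact support recovery over any finite library.

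## 1. Introduction

### 1.1 What a Window Records and Why It Matters

Many instruments integrate the state instead of sampling it. A camera tracking a molecule averages its position over the exposure [4], an ice-core slice averages over the time of deposition, and economic flows are totals over a period. If the state is a diffusion $X_t\in\mathbb R^d$ with drift $b$ and diffusion tensor $a$, the record is

$$
Y_n=\frac1\Delta\int_{(n-1)\Delta}^{n\Delta}X_t\,dt+\eta_n,\qquad n=1,2,\dots \tag{1}
$$

The instrument fixes the width $\Delta$ and the law of the noise $\eta_n$. We ask whether one long record determines $b$ and $a$.

### 1.2 The Two Problems at Fixed Width

**Erasure.** Eshwar and Honnavar [1] showed that the temporal test functions of Weak SINDy [3] fail on stochastic data. For the Ornstein–Uhlenbeck process, least squares on tiled windows returns zero drift. The average in (1) is, up to scale, the column for the library term $x$ in their boxcar design matrix. Their remedy uses state-dependent weights and needs the states inside each window. This leaves open whether the drift is lost by the estimator or by the windowing. They also leave open exact recovery at a fixed noise level, non-Gaussian noise, and recovery of the continuous-time generator at a fixed step.

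**Aliasing.** Noiseless snapshots $X_{n\Delta}$ reveal the exponential $e^{\Delta L}$ of the generator. Out of equilibrium $L$ has complex spectrum, and different generators can have the same exponential [5, 6]. One would expect blur and noise to make this worse.

### 1.3 Our Result and What Sets It Apart

Blur in fact removes the ambiguity.

**Theorem 1 (informal).** *Two smooth elliptic reflected diffusions whose records (1) have the same law, for one width $\Delta$, differ only by a translation.*

**The mechanism.** Weighting a window by the exponential of its average adds a linear potential to the generator. A strong potential presses the process against one exposed boundary point. There the hidden state is known, and the action of the generator can be read from a thin boundary layer. This excludes aliasing among the leading modes of strongly tilted generators. Analytic continuation in the tilt, followed by unique continuation in space, excludes it among all modes.

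### 1.4 Relation to Existing Work

*Temporal weak forms.* Ruzayqat, Bortz and Dukić [2] extended the erasure result to reversible diffusions and restored consistency with instrumental variables. Their theory uses a finite library, Gaussian noise, and a sampling step that tends to zero inside each window.

*Low-frequency snapshots.* Hansen and Scheinkman [9], Gobet, Hoffmann and Reiss [10], and Nickl [11] identify generators at fixed $\Delta$ from exact snapshots of reversible processes. We work with reflected diffusions, as [10, 11] do.

*Integrated observations.* Ditlevsen and Sørensen [12] treat parametric models at fixed width. The methods of [13, 14] let the width tend to zero. For linear models, local or generic identification from aggregated data is studied in [7, 8].

*Unknown noise.* Gassiat, Le Corff and Lehéricy [15] separate a light-tailed dependent signal from arbitrary additive noise. Our removal of the noise follows their argument. The main work here is the passage from the law of the averages to the generator.

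We know of no earlier nonparametric identification theorem for non-reversible diffusions from fixed-width averages.

## 2. Background and Setup

### 2.1 Reflected Diffusions

Let $\Omega\subset\mathbb R^d$ have outer unit normal $\mathbf n$. The generator and its reflecting boundary condition are

$$
Lf=b\cdot\nabla f+\tfrac12a:\nabla^2f,\qquad \partial_Nf:=\mathbf n\cdot a\nabla f=0\ \text{ on }\partial\Omega .
$$

We write $\mu$ for the invariant law and for its smooth positive density. In $L^2(\mu)$,

$$
L=L_0+K,\qquad L_0=\frac1{2\mu}\operatorname{div}(\mu a\nabla),\qquad K=\beta\cdot\nabla .
$$

Invariance gives $\operatorname{div}(\mu\beta)=0$ and $\beta\cdot\mathbf n=0$. Thus $L_0$ is self-adjoint and $K$ is skew. The time-reversed process has generator $L^*=L_0-K$ and the same boundary condition.

### 2.2 The Tilted Generator and the Quantities It Encodes

Rescale time so that $\Delta=1$. For $u\in\mathbb C^d$ put $A_u=L+u\cdot x$ and $T_u=e^{A_u}$. The Feynman–Kac formula gives

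$$
F_k(u_1,\dots,u_k):=\mathbb E\exp\Big(\sum_{j=1}^ku_j\cdot\int_{j-1}^jX_t\,dt\Big)=\mu(T_{u_1}\cdots T_{u_k}1). \tag{2}
$$

A *word* is a product $W=T_{u_1}\cdots T_{u_k}$ with real $u_j$ and $k\ge0$. The noiseless data give the numbers $\mu(W1)$. They do not give the operators themselves.

## 3. Theoretical Framework

### 3.1 Standing Assumptions

**A1 (Regularity).** $\Omega$ is bounded, open and connected, with $C^\infty$ boundary. The coefficients $b,a$ are $C^\infty$ on $\bar\Omega$, and $a$ is symmetric positive definite there.

**A2 (Stationarity).** $X_0$ has law $\mu$.

**A3 (Noise).** The $\eta_n$ are i.i.d. and independent of $X$. No density, moment or symmetry is assumed.

### 3.2 Identifiability from Window Averages

**Theorem 1 (Window averages determine the generator).** *Let $d\ge1$ and $\Delta>0$. Suppose that $(\Omega,b,a,\eta)$ and $(\Omega',b',a',\eta')$ satisfy A1–A3 and that their records (1) have the same law. Then there is $c\in\mathbb R^d$ such that*

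$$
\Omega=\Omega'+c,\qquad b(x)=b'(x-c),\qquad a(x)=a'(x-c),\qquad \eta_1\overset d=\eta_1'-c .
$$

*If both noises have mean zero, or if $\Omega=\Omega'$, then $c=0$.*

The translation is unavoidable, since it leaves (1) unchanged. The proof is in Appendices A and B.

**Remark 1 (Where the difficulty lies).** After the noise is removed, we must extend the equality of the numbers (2) from integer powers of $T_u$ to real powers. If both diffusions are reversible, the $T_u$ are positive self-adjoint operators and polynomial approximation suffices. In general, each eigenvalue of $A_u$ is known only modulo $2\pi i$. Distinct eigenvalues may also collide under the exponential, and the eigenfunctions need not form a basis.

## 4. Algorithm

Suppose that $\Omega$ is known, and write $\theta=(b,a)$ with true value $\theta^*$. Let $\Psi_k$ be the characteristic function of $(Y_1,\dots,Y_k)$. Enumerate as $m=1,2,\dots$ the pairs $(k,\xi)$ with $k\ge2$ and $\xi\in(\mathbb Q^d)^k$. Define $g(\theta)\in\ell^2$ by

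$$
g_m(\theta)=\frac{2^{-m}}k\Big[\Psi_k(\xi)\prod_{j=1}^kF_1^\theta(i\xi_j)-F_k^\theta(i\xi)\prod_{j=1}^k\Psi_1(\xi_j)\Big].
$$

This is a multi-window version of the contrast in [15]. It vanishes at $\theta^*$ for every noise law.

**Algorithm 1 (Generator recovery from $Y_1,\dots,Y_N$).**

1. Compute $\hat\Psi_k(\xi)=N^{-1}\sum_{n=0}^{N-k}\exp(i\sum_j\xi_j\cdot Y_{n+j})$.
2. Form $\hat g$ by substituting $\hat\Psi$ for $\Psi$.
3. Return a minimiser $\hat\theta$ of $\|\hat g(\theta)\|^2+\operatorname{pen}(\theta)$ over a class $\mathcal C$.

**Theorem 2 (Recovery at fixed width and fixed noise).** *Assume A1–A3. Let $\mathcal C$ contain $\theta^*$ and consist of pairs satisfying A1.*

*(i) If $\mathcal C$ is compact in $C^1(\bar\Omega)$ and $\operatorname{pen}=0$, then $\hat\theta\to\theta^*$ almost surely.*

*(ii) Suppose $\mathcal C$ is a compact set of coefficient vectors in a finite, linearly independent, smooth library, and $\operatorname{pen}(\theta)=N^{-1/2}|\operatorname{supp}\theta|$. Then $\hat\theta\to\theta^*$ almost surely and $\mathbb P(\operatorname{supp}\hat\theta=\operatorname{supp}\theta^*)\to1$. For each support and Lebesgue-almost every $\theta^*$ with that support, $\hat\theta-\theta^*=O_{\mathbb P}(N^{-1/2})$ under every noise law.*

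The proof is in Appendix C.

## 5. Dynamical Systems Applications

Let $J$ denote rotation of the plane by a right angle.

### 5.1 Stuart–Landau Oscillator: Windows Beat Snapshots

**Proposition 1.** *On a disc centred at the origin, let $a=I$ and $b_\omega(x)=(1-|x|^2)x+\omega Jx$. Exact snapshots have the same law for $\omega$ and $\omega+2\pi/\Delta$. Noisy window averages determine $\omega$.*

*Proof.* By rotational symmetry, $X^\omega$ has the law of $(e^{\omega tJ}X^0_t)_{t\ge0}$. At multiples of $\Delta$ this depends only on $\omega$ modulo $2\pi/\Delta$. The last claim follows from Theorem 1. ∎

### 5.2 Ornstein–Uhlenbeck Process: Boundedness Cannot Simply Be Dropped

**Proposition 2.** *On $\mathbb R^2$ there are distinct centred ergodic Ornstein–Uhlenbeck processes whose records (1), with $\Delta=1$ and suitable centred Gaussian noises, have the same law.*

*Proof.* For positive definite $\Sigma$ with $\det\Sigma=1$, take $b(x)=Mx$ with $M=\pi(J\Sigma^{-1}-I)$, and $a=2\pi\Sigma$. The stationary covariance is $\Sigma$. Since $(J\Sigma^{-1})^2=-I$, we have $e^M=-e^{-\pi}I$ and $M^{-2}\Sigma=J/(2\pi^2)$. The covariance of the averages at lag $n\ge1$ is

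$$
e^{(n-1)M}(e^M-I)^2M^{-2}\Sigma,
$$

which does not depend on $\Sigma$. For two choices of $\Sigma$, give each model Gaussian noise whose covariance is that of the other model's window average. The lag-zero covariances then agree too. ∎

The collisions in Remark 1 are therefore a real obstruction, and a proof of Theorem 1 must use more than the algebra of (2).

## 6. Discussion and Future Directions

### 6.1 Limitations

Theorem 1 concerns bounded domains with conormal reflection, whereas the benchmarks of [1] live on the line. The windows are contiguous boxcars. Algorithm 1 is non-convex, and we make no claim about its computational cost. We prove no nonparametric rate, and the parametric rate excludes a null set of coefficients.

### 6.2 Future Work

Three questions remain: (i) which confining drifts on $\mathbb R^d$ are identified, given Proposition 2; (ii) whether the theorem extends to other window shapes or to gaps between exposures; and (iii) what the optimal nonparametric rate is.

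## 7. Conclusion

For reflected elliptic diffusions, the erasure found in [1] is a defect of least squares. The window averages of the state alone determine the whole generator, at any width and under unknown noise. They do so even when exact snapshots at the same rate cannot.

## Appendix A. Theoretical Properties of One Diffusion

### A.1 Standard Facts

**Provenance of the arguments.** Comparing hidden models through words in their operators goes back to [16]. Boundary traces and unique continuation are standard tools in inverse spectral theory [17]. Airy boundary layers are known for self-adjoint Stark operators [18]. Inequality (3) is of Donsker–Varadhan type, and Lemma 3 uses Rellich's multiplier. The arguments specific to this paper are Propositions 3 and 4.

We use the following facts; see [19, 20] for (F1)–(F3). Norms and inner products are those of complex $L^2(\mu)$.

**(F1)** $A_u$ generates a compact analytic semigroup, so $T_u$ and $T_u^*$ are injective. For $z\ne0$, let $E_z(u)$ be the range of the Riesz projection of $T_u$ at $z$. It is the finite-dimensional sum of the generalised eigenspaces of $A_u$ with $e^\lambda=z$. Its elements are smooth on $\bar\Omega$ and satisfy the boundary condition. A closed subspace invariant under a compact operator is invariant under that operator's resolvent and Riesz projections.

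**(F2)** For real $u$, $A_u$ has a simple dominant eigenvalue $\Lambda(u)$. The corresponding eigenfunctions $r_u$ of $A_u$ and $\hat r_u$ of $A_u^*$ are positive. Normalise them by $\mu(r_u)=\mu(\hat r_u)=1$, and put $\nu_u=\hat r_u\mu$. Then $e^{-n\Lambda(u)}T_u^nf\to r_u\,\nu_u(f)/\nu_u(r_u)$.

**(F3)** For $t\le1$, the transition density is at most $Ct^{-d/2}e^{-c|x-y|^2/t}$.

**(F4)** An eigenfunction of $A_u$ that vanishes on a nonempty open set $\Gamma\subset\partial\Omega$ has zero Cauchy data there, and is therefore zero [21]. Consequently, *if $f\in E_z(u)$ and $A_u^mf=0$ on $\Gamma$ for all $m\ge0$, then $f=0$.* Indeed, such $f$ form an invariant subspace containing no eigenfunction.

**(F5)** Let $1<p<\infty$, and let $G$ be compact with $\operatorname{Im}G$ in the Schatten class $S_p$. Then $G=D+N$, where $D$ is compact and normal with the same nonzero eigenvalues and multiplicities, and $\|N\|\le C_p\|\operatorname{Im}G\|_p$. This combines Ringrose's decomposition into diagonal and quasinilpotent parts [22] with Matsaev's inequality $\|N\|_p\le C_p\|\operatorname{Im}N\|_p$ for compact quasinilpotent $N$ [23, Ch. III, §6].

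### A.2 The Boundary Layer

Let $h(v)=\max_{x\in\bar\Omega}v\cdot x$. For real $v$ and real smooth $\varphi$, multiply $A_vr_v=\Lambda(v)r_v$ by $\varphi^2/r_v$, integrate by parts, and complete the square in $\varphi\nabla\log r_v$. This gives

$$
\Lambda(v)\mu(\varphi^2)\ge\mu\Big(v\cdot x\,\varphi^2-\tfrac12(a\nabla\varphi-\varphi\beta)\cdot a^{-1}(a\nabla\varphi-\varphi\beta)\Big). \tag{3}
$$

Also $\Lambda(v)=\nu_v(v\cdot x)\le h(v)$. Taking $\varphi$ supported near a maximiser of $e\cdot x$ shows that

$$
h(e)=\lim_{R\to\infty}\Lambda(Re)/R\qquad(e\in\mathbb R^d). \tag{4}
$$

Let $x_0$ be a point of $\bar\Omega$ farthest from the origin. The domain lies in a ball touching it at $x_0$. Hence, for all $y$ in a small open neighbourhood $\Gamma$ of $x_0$ in $\partial\Omega$,

$$
\rho(x):=\mathbf n(y)\cdot(y-x)\ge c|x-y|^2\qquad(x\in\bar\Omega). \tag{5}
$$

Let $s$ be smooth, positive in $\Omega$, at most $\operatorname{dist}(\cdot,\partial\Omega)$, and equal to that distance near $\partial\Omega$. Since $\Omega$ lies in the half-space $\rho>0$, we have $s\le\rho$.

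Let $\gamma$ be the lowest eigenvalue of $-d^2/d\tau^2+\tau$ on $[0,\infty)$ with the Neumann condition. Normalise its positive eigenfunction $\psi$ to be a probability density, with moments $m_k>0$.

**Lemma 1 (Boundary layer).** *Fix $y\in\Gamma$. Put $e=\mathbf n(y)$, $\alpha=\frac12e\cdot a(y)e$, $v=Re$, $\varepsilon=(\alpha/R)^{1/3}$ and $\mathcal E=v\cdot y-\Lambda(v)$. As $R\to\infty$:*

*(i) $\mathcal E\sim\gamma\alpha^{1/3}R^{2/3}$.*

*(ii) Under $\nu_v$, the pair $(s,\rho)/\varepsilon$ converges in law and in all moments to $(\tau,\tau)$, where $\tau$ has density $\psi$. In particular, if a smooth $f$ equals $s^kg$ near $y$, with $g$ smooth, then $\varepsilon^{-k}\nu_v(f)\to m_kg(y)$.*

*(iii) The measure $r_v\,dS$ on $\partial\Omega$, normalised to have mass one, converges weakly to $\delta_y$.*

*Proof.* Note that $R\varepsilon=\alpha\varepsilon^{-2}=\alpha^{1/3}R^{2/3}$. For every smooth $\varphi$, Green's formula gives

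$$
\nu_v\big((R\rho-\mathcal E)\varphi\big)=\nu_v(L\varphi)-\tfrac12\int_{\partial\Omega}\hat r_v\,\mu\,\partial_N\varphi\,dS. \tag{6}
$$

In particular, $\mathcal E=R\nu_v(\rho)\ge0$.

*Step 1: upper bound.* In (3) take $\varphi=g(s/\varepsilon)\chi(R^{1/4}(x-y))$, where $g$ and $\chi$ are smooth with compact support and $\chi(0)=1$. The function $\rho-s$ vanishes to second order at $y$, so $\rho=s+O(R^{-1/2})$ on the support of $\varphi$. Derivatives of the cutoff are $O(R^{1/4})=o(\varepsilon^{-1})$. Therefore

$$
\limsup\frac{\mathcal E}{R\varepsilon}\le\frac{\int_0^\infty(g'^2+\tau g^2)\,d\tau}{\int_0^\infty g^2\,d\tau}.
$$

The infimum over $g$ is $\gamma$.

*Step 2: moments.* Put $q=\rho+C_0\varepsilon e^{-s/\varepsilon}$. For large fixed $C_0$ we have $\partial_Nq\ge0$ and $q\ge\varepsilon$. Also $|\nabla q|\le C$ and $|\nabla^2q|\le C/\varepsilon$, so $|Lq^k|\le C_k\varepsilon^{-2}q^k$. By (6) and Step 1,

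$$
R\nu_v(\rho q^k)\le(\mathcal E+C_k\varepsilon^{-2})\nu_v(q^k)\le C_k'R\varepsilon\,\nu_v(q^k).
$$

Since $q\le\rho+C_0\varepsilon$, induction gives $\nu_v(q^k)=O(\varepsilon^k)$. By (5), the mass outside any neighbourhood of $y$ decays faster than every power of $R$.

*Step 3: the limit.* Along a subsequence, let $(s,\rho)/\varepsilon$ converge in law to $(\tau,\tau')$, and let $\mathcal E/(R\varepsilon)\to\gamma'$. Then $\tau\le\tau'$ and $\gamma'\le\gamma$. Apply (6) to $g(s/\varepsilon)$, where $g,g',g''$ are bounded and $g'(0)=0$. In the limit,

$$
\mathbb E\,g''(\tau)=\mathbb E[(\tau'-\gamma')g(\tau)].
$$

Taking $g=\psi$ gives $\mathbb E[(\tau'-\tau+\gamma-\gamma')\psi(\tau)]=0$. Hence $\tau'=\tau$ and $\gamma'=\gamma$.

On $(0,\infty)$ the law of $\tau$ is now an integrable solution of $p''=(\tau-\gamma)p$, so it is a multiple of $\psi$. A test function with $g(0)=g'(0)=0\ne g''(0)$ excludes an atom at zero. This proves (i) and (ii).

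*Step 4: the trace.* With $\varphi=\chi s$, identity (6) reads

$$
\tfrac12\int_{\partial\Omega}\chi\,(\mathbf n\cdot a\mathbf n)\,\hat r_v\mu\,dS=\nu_v\big((R\rho-\mathcal E)\chi s\big)-\nu_v(L(\chi s)).
$$

For $\chi=1$ the right side is $R\varepsilon^2(\operatorname{Var}\tau+o(1))+O(1)$, which tends to infinity. For $\chi$ vanishing near $y$ it tends to zero. This proves (iii) for $\hat r_v$, and time reversal gives it for $r_v$. ∎

### A.3 The Tilted Resolvent Is Almost Normal

For real $v$ and $\sigma\ge1$, put

$$
V=h(v)-v\cdot x\ge0,\qquad H=\sigma-L_0+V,\qquad B=H-K=\sigma+h(v)-A_v,\qquad G=B^{-1}.
$$

Constants in this subsection do not depend on $v$ or $\sigma$. We have

$$
\|\nabla f\|^2+\|Kf\|^2+\sigma\|f\|^2+\langle Vf,f\rangle\le C\operatorname{Re}\langle Bf,f\rangle. \tag{7}
$$

Thus $B$ is uniformly sectorial and $\|B^ne^{-tB}\|\le C_nt^{-n}$. Its eigenvalues satisfy $\operatorname{Re}\lambda\ge\sigma$ and $|\operatorname{Im}\lambda|\le C(\operatorname{Re}\lambda)^{1/2}$. Let $P_\lambda$ be its Riesz projections.

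The eigenvalues of $B$ on $E_z(v)$ share the real part $\kappa=\sigma+h(v)-\log|z|$. Call $z$ *low* if $\kappa\le\sigma^{11/10}$.

**Lemma 2.** *(i) If $\langle G^mP_\lambda f,g\rangle=0$ for all $m\ge0$ and all $\lambda$ with $\operatorname{Re}\lambda\le M$, then for all $n$,*

$$
|\langle G^nf,g\rangle|\le(M^{-1}+C\sigma^{-7/5})^n\|f\|\|g\|.
$$

*(ii) If $\langle A_v^mPf,g\rangle=0$ for all $m\ge0$ and all Riesz projections $P$ of $A_v$, then $\langle f,g\rangle=0$.*

*(iii) For large $\sigma$ and low $z$, we have $\|B\|\le2\kappa$ and $\|B-\kappa\|\le C\sigma^{4/5}$ on $E_z(v)$.*

*The same holds for the direct sum of two such operators with the same $h$.*

*Proof.* We have $G-G^*=2G^*KG$, and (7) gives $\|KG\|\le C\sigma^{-1/2}$. In the factorisation

$$
G=H^{-1/2}(1-H^{-1/2}KH^{-1/2})^{-1}H^{-1/2},
$$

the middle factor is a contraction because $K$ is skew. Hence $\|G\|_p\le\|H^{-1}\|_p$. The eigenvalues of $H$ are at least $\sigma+ck^{2/d}$, $k=0,1,\dots$. With $p=5d$ we obtain $\|G\|_p\le C\sigma^{-9/10}$, and so

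$$
\|\operatorname{Im}G\|_p\le C\sigma^{-7/5}. \tag{8}
$$

Every compression of $G$ inherits (8).

(i) Let $\mathcal K$ be the closed span of the $G^mf$. Let $\mathcal N$ consist of those $k\in\mathcal K$ with $\langle G^mk,g\rangle=0$ for all $m\ge0$. Both spaces are $G$-invariant. The compression $\hat G$ to $\mathcal K\ominus\mathcal N$ represents the action of $G$ on $\mathcal K/\mathcal N$. Thus $\langle G^nf,g\rangle=\langle\hat G^n\hat f,g\rangle$, where $\hat f$ is the projection of $f$.

By hypothesis, $P_\lambda\mathcal K\subset\mathcal N$ when $\operatorname{Re}\lambda\le M$. So $\hat G$ has spectral radius at most $1/M$. Now (F5) and (8) give $\|\hat G\|\le M^{-1}+C\sigma^{-7/5}$.

(ii) On each generalised eigenspace $G$ is a polynomial in $A_v$. Part (i) therefore applies for every $M$ and $\sigma$, and gives $|\langle\sigma Gf,g\rangle|\le C\sigma^{-2/5}\|f\|\|g\|$. Let $\sigma\to\infty$ and use $\sigma Gf\to f$.

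(iii) On $E_z(v)$ the eigenvalues of $G$ are within $C\kappa^{-3/2}$ of $1/\kappa$. By (F5) and (8), $\|\kappa G-1\|\le C\sigma^{-3/10}$ there. Both claims follow, the second from $B-\kappa=B(1-\kappa G)$. ∎

### A.4 Low Modes Are Visible on the Boundary

**Lemma 3.** *Fix $u\in\mathbb R^d$ and $y\in\Gamma$, and let $e=\mathbf n(y)$. The following holds for all large $\sigma$. If $v=u+Re$ with $\sigma^{3/2}\le R\le2\sigma^{3/2}$, if $z$ is low, and if $f\in E_z(v)$ vanishes on $\Gamma$, then $f=0$.*

*Proof.* Suppose $\|f\|=1$. By Lemma 2(iii) and (7), $\|\nabla f\|^2+\langle Vf,f\rangle\le C\kappa$ and

$$
-L_0f+(V+\sigma-\kappa)f=(B-\kappa)f+Kf=:g,\qquad\|g\|\le C\sigma^{4/5}.
$$

Choose a smooth cutoff $0\le\chi\le1$ that equals one near $y$ and whose support meets $\partial\Omega$ only in $\Gamma$. Since $V\ge R\rho-C$, (5) gives $\mu((1-\chi)|f|^2)\le C\kappa/R\to0$.

Pair the equation with $\chi\,e\cdot\nabla f$ and take real parts. Both $f$ and $\nabla f$ vanish on $\Gamma$, so integration by parts produces no boundary terms. The $L_0$ term is $O(\|\nabla f\|^2)$. Since $e\cdot\nabla V=-v\cdot e$, the potential term is $\frac12(v\cdot e)\,\mu(\chi|f|^2)+O(\kappa)$. Hence

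$$
R\le C(\kappa+\sigma^{4/5}\kappa^{1/2})\le C\sigma^{27/20}.
$$

This contradicts $R\ge\sigma^{3/2}$. ∎

### A.5 Words Separate Functions

**Lemma 4.** *If $\mu(Wf)=0$ for every word $W$, then $f=0$. The functions $W1$ span a dense subspace of $L^2(\mu)$.*

*Proof.* The functions with the first property form a closed subspace $\mathcal N$ invariant under every $T_u$. By (F2), every $\nu_v$ vanishes on $\mathcal N$.

Let $f\in\mathcal N\cap E_z(0)$. If $f=s^kg$ near $\Gamma$ with $g$ smooth, Lemma 1(ii) gives $g=0$ on $\Gamma$. By induction $f$ vanishes to infinite order on $\Gamma$, and (F4) gives $f=0$. Thus all Riesz projections of $L$ vanish on $\mathcal N$, and Lemma 2(ii) gives $\mathcal N=0$.

The density statement is the first statement for the time-reversed diffusion. ∎

## Appendix B. Identifiability: Full Analysis

Primes refer to the second model.

### B.1 Removing the Noise

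The characteristic function of $(Y_1,\dots,Y_k)$ is $F_k(i\xi)\prod_j\phi(\xi_j)$, where $\phi$ is that of the noise. Both $\phi$ and $\phi'$ are nonzero near the origin. Eliminating them and continuing analytically gives, for all $k$ and all complex $u_j$,

$$
F_k(u_1,\dots,u_k)\prod_jF_1'(u_j)=F_k'(u_1,\dots,u_k)\prod_jF_1(u_j). \tag{9}
$$

The identification of the diffusion will use only (9).

Fix real $e$ and consider the meromorphic function $m(\zeta)=F_1(\zeta e)/F_1'(\zeta e)$. Suppose $m(\zeta_0)=0$. Since $F_1,F_1'$ are positive at real points, (9) gives $\mu(T_{\zeta_0e}W1)=0$ for every word $W$. Lemma 4 then gives $T_{\zeta_0e}^*1=0$, contradicting (F1). By symmetry, $m$ has no poles either.

The functions $F_1(\zeta e)$ and $F_1'(\zeta e)$ are of exponential type and have the same zeros with multiplicity. By Hadamard's theorem, $m(\zeta)=e^{\zeta e\cdot c}$ with $c=\mathbb EX_0-\mathbb EX_0'$.

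Replace $X'$ by $X'+c$ and $\eta'$ by $\eta'-c$. Then $F_1=F_1'$, and (9) gives

$$
\mu(W1)=\mu'(W'1)\qquad\text{for every word }W. \tag{10}
$$

Since $F_1(i\xi)\ne0$ on a dense set, also $\phi=\phi'$. It remains to show that (10) forces the two diffusions to coincide.

### B.2 Pairing the Two Models

On $L^2(\mu)\oplus L^2(\mu')$ put $\mathbb A_u=A_u\oplus A_u'$ and $\mathbb T_u=e^{\mathbb A_u}$. Define

$$
\mathcal R=\{(f,f'):\ \mu(Wf)=\mu'(W'f')\text{ for every word }W\}.
$$

This closed subspace contains $(1,1)$ and is invariant under $\mathbb T_u$ for real $u$. The Riesz projection of $\mathbb T_u$ at $z$ maps it onto

$$
\mathcal R_z(u)=\mathcal R\cap\big(E_z(u)\oplus E_z'(u)\big).
$$

By the two parts of Lemma 4, $\mathcal R_z(u)$ projects injectively and surjectively to each summand. It is therefore the graph of a linear bijection $S:E_z(u)\to E'_z(u)$.

Taking high powers of $\mathbb T_u$ and using (F2), we find for real $u$ that

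$$
\Lambda(u)=\Lambda'(u),\qquad(r_u,r_u')\in\mathcal R,\qquad\nu_u(f)=\nu_u'(f')\ \text{ for }(f,f')\in\mathcal R. \tag{11}
$$

By (4), $h=h'$, so $\bar\Omega$ and $\bar\Omega'$ have the same convex hull. Choose the same farthest point $x_0$ for both. By (5), the points of either boundary near $x_0$ are extreme points of the hull, so they lie on the other boundary too. We may therefore use one patch $\Gamma$, with the same normals, for both models. Lemma 1(i) and (11) give $\alpha=\alpha'$ on $\Gamma$.

### B.3 The Generators Agree on the Boundary

Call a pair *regular* if both components are smooth up to the boundary and satisfy their boundary conditions.

**Proposition 3.** *Every regular pair $(f,f')\in\mathcal R$ satisfies $f=f'$ and $Lf=L'f'$ on $\Gamma$.*

*Proof.* The first equality follows from (11) and Lemma 1(ii) with $k=0$.

*Step 1: the defect depends on a finite jet of the trace.* Suppose the derivatives of $f|_\Gamma$ of order at most four vanish at $y$. Use coordinates $(w,s)$ near $y$, with $w\in\Gamma$ constant along the flow of $a\nabla s$. The boundary condition becomes $\partial_sf(w,0)=0$. So

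$$
f=f(w,0)+s^2g,\qquad f(w,0)=O(|x-y|^5)=O(\rho^{5/2}),\qquad Lf(y)=2\alpha g(y),
$$

with $g$ smooth. Lemma 1(ii) gives

$$
\varepsilon^{-2}\nu_v(f)\to\frac{m_2}{2\alpha}Lf(y).
$$

The same holds for $f'$, with the same $\alpha$ and $\varepsilon$. By (11), $Lf(y)=L'f'(y)$.

*Step 2: the defect is a differential operator.* At each $y$, consider the space of 4-jets of traces of regular pairs in $\mathcal R$. Its dimension is bounded and lower semicontinuous, hence locally constant on a dense open subset of $\Gamma$.

On a small neighbourhood $U$ in that subset, choose regular pairs $(f_i,f_i')\in\mathcal R$ whose jets form a basis at every point. The coordinates $c_i$ of a jet in this basis are given by linear maps that depend smoothly on the point. By Step 1,

$$
Lf-L'f'=\sum_ic_i\,(Lf_i-L'f_i')=D(f|_\Gamma)\quad\text{on }U.
$$

Here $D$ is a differential operator on $U$ with smooth coefficients, independent of the pair.

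*Step 3: the operator vanishes.* We have $Lr_v=(\Lambda(v)-v\cdot x)r_v$, and likewise for $r_v'$. Thus (11) gives $D(r_v|_\Gamma)=0$ for every real $v$. For $\chi\in C_c^\infty(U)$ it follows that $\int r_v\,D^{\mathsf T}\chi\,dS=0$, where $D^{\mathsf T}$ is the formal transpose.

Take $v=R\,\mathbf n(y)$ with $y\in U$ and let $R\to\infty$. Lemma 1(iii) gives $D^{\mathsf T}\chi(y)=0$. Hence $D=0$. So $Lf=L'f'$ on a dense subset of $\Gamma$, and on all of $\Gamma$ by continuity. ∎

### B.4 There Is No Aliasing

**Proposition 4.** *For every real $u$ and every $z\ne0$, the space $\mathcal R_z(u)$ is invariant under $\mathbb A_u$.*

*Proof.* Fix $u$ and $y\in\Gamma$, and put $e=\mathbf n(y)$.

*Step 1: low modes of strong tilts.* Let $\sigma$ and $v$ be as in Lemma 3, and let $z_1$ be low. For $f\in E_{z_1}(v)$, Proposition 3 gives

$$
SA_vf=A_vf=A_v'Sf\quad\text{on }\Gamma.
$$

Thus $SA_vf-A_v'Sf\in E_{z_1}'(v)$ vanishes on $\Gamma$, and it is zero by Lemma 3. Hence $\mathcal R_{z_1}(v)$ is $\mathbb A_v$-invariant.

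*Step 2: a short-time estimate.* Now let $z$ be arbitrary and fix $\mathbf f=(f,f')\in\mathcal R_z(u)$. Put $\ell(k,k')=k(y)-k'(y)$. For $0<t\le1$ and $\zeta\in\mathbb C$ define

$$
\delta_t(\zeta)=e^{-tv\cdot y}\,\ell(e^{t\mathbb A_v}\mathbf f),\qquad v=u+\zeta t^{-3/2}e.
$$

By the Feynman–Kac formula, $\delta_t$ is entire. Jensen's inequality and (F3) give

$$
\mathbb E_y\exp\Big(|v|\int_0^t|X_r-y|\,dr\Big)\le\frac1t\int_0^t\mathbb E_ye^{|v|t|X_r-y|}\,dr\le Ce^{C|v|^2t^3}.
$$

So $\delta_t$ is bounded on $|\zeta|\le3$, uniformly in $t$.

Let $\zeta\in[1,2]$ and $\sigma=1/t$, with $t$ small. Put $B=\sigma+h(v)-\mathbb A_v$ and $G=B^{-1}$. Since $0\le h(v)-v\cdot y\le h(u)-u\cdot y$, we have $|\delta_t(\zeta)|\le C|\ell(e^{-tB}\mathbf f)|$.

By (F3) and $V\ge0$, the functional $\ell\circ e^{-tB/2}$ is represented by a vector $\mathbf g$ with $\|\mathbf g\|\le Ct^{-d/4}$. For any $n$,

$$
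\ell(e^{-tB}\mathbf f)=\langle G^n\mathbf k,\mathbf g\rangle,\qquad\mathbf k=B^ne^{-tB/2}\mathbf f,\qquad\|\mathbf k\|\le C_nt^{-n}.
$$

Let $\lambda$ be an eigenvalue of $B$ with $\operatorname{Re}\lambda\le\sigma^{11/10}$, and let $z_1$ be the corresponding low eigenvalue of $\mathbb T_v$. Because $\mathbf f\in\mathcal R$, its Riesz projection at $z_1$ lies in $\mathcal R_{z_1}(v)$. The vector $e^{-tB/2}G^mP_\lambda\mathbf k$ is a polynomial in $\mathbb A_v$ applied to that projection. By Step 1 it lies in $\mathcal R_{z_1}(v)$, where $\ell$ vanishes by Proposition 3.

Lemma 2(i) therefore applies with $M=\sigma^{11/10}$, and gives

$$
\sup_{1\le\zeta\le2}|\delta_t(\zeta)|\le C_nt^{\,n/10-d/4}\qquad\text{for every }n.
$$

*Step 3: continuation to the original tilt.* In the disc $|\zeta|<3$, the slit $[1,2]$ has positive harmonic measure seen from $0$. By the two-constants theorem, $\delta_t(0)=O(t^N)$ for every $N$.

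But $t\mapsto\ell(e^{t\mathbb A_u}\mathbf f)$ is entire, because $\mathbf f$ lies in the finite-dimensional $\mathbb A_u$-invariant space $E_z(u)\oplus E_z'(u)$. All its Taylor coefficients must vanish. As $y$ and $\mathbf f$ were arbitrary,

$$
A_u^mf=(A_u')^mSf\quad\text{on }\Gamma,\qquad m\ge0,\ f\in E_z(u).
$$

Apply this to $A_uf$ and to $f$. It shows that $g'=SA_uf-A_u'Sf$ satisfies $(A_u')^mg'=0$ on $\Gamma$ for all $m$. By (F4), $g'=0$. ∎

### B.5 Proof of Theorem 1

Let $u$ be real, $t>0$, $\mathbf f\in\mathcal R$ and $\mathbf g\perp\mathcal R$. For every Riesz projection $P$ of $\mathbb A_u$ and every $m$, Proposition 4 gives $\mathbb A_u^mPe^{t\mathbb A_u}\mathbf f\in\mathcal R$. Lemma 2(ii) then gives $\langle e^{t\mathbb A_u}\mathbf f,\mathbf g\rangle=0$. So $\mathcal R$ is invariant under $e^{t\mathbb A_u}$ for all $t>0$.

Starting from $(1,1)$, we obtain

$$
\mu\big(e^{t_1A_{u_1}}\cdots e^{t_kA_{u_k}}1\big)=\mu'\big(e^{t_1A'_{u_1}}\cdots e^{t_kA'_{u_k}}1\big)
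$$

for all $t_j>0$ and real $u_j$. Hence the processes $\int_0^tX_r\,dr$ and $\int_0^tX'_r\,dr$ have the same law, and so do their continuous derivatives $X$ and $X'$. That law determines the domain through its support, and $b,a$ through short-time conditional moments. Undoing the translation of Section B.1 completes the proof. ∎

## Appendix C. Proof of Theorem 2

*Step 1: the population contrast.* On $L^2(dx)$, the operator $A_u$ comes from a sectorial form with fixed domain $H^1(\Omega)$. The form depends affinely and continuously on $(b,a)\in C^1$. Thus $T_u$, $\mu$ and the $F_k^\theta$ are continuous in $\theta$, and analytic in library coefficients [20, Chs. VII, IX].

If $g(\theta)=0$, then (9) holds for $\theta$ and $\theta^*$, because $\phi\ne0$ near the origin. Appendix B gives $\theta=\theta^*$, since the domains are equal.

*Step 2: sampling error.* The Poincaré inequality gives $\|e^{tL}f\|\le e^{-ct}\|f\|$ when $\mu(f)=0$. Hence $\mathbb E|\hat\Psi_k(\xi)-\Psi_k(\xi)|\le CkN^{-1/2}$. All characteristic functions are bounded by one, so

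$$
\mathbb E\sup_\theta\|\hat g(\theta)-g(\theta)\|\le CN^{-1/2}.
$$

The supremum also tends to zero almost surely, by the ergodic theorem and dominated convergence. Compactness and Step 1 give strong consistency in both parts.

*Step 3: support.* Comparison with $\theta^*$ gives

$$
\|\hat g(\hat\theta)\|^2+N^{-1/2}|\operatorname{supp}\hat\theta|\le O_{\mathbb P}(N^{-1})+N^{-1/2}|\operatorname{supp}\theta^*|.
$$

With probability tending to one, the estimated support is therefore no larger than the true one. By consistency it contains the true one. So the two are equal, and $\|g(\hat\theta)\|=O_{\mathbb P}(N^{-1/2})$.

*Step 4: rate.* Fix a support of size $p$. The coefficient vectors carried by it for which $a$ is positive definite form a convex open subset of $\mathbb R^p$. On this set, the Taylor coefficients at zero of the ratios $F_k^\theta(u_1,\dots,u_k)/\prod_jF_1^\theta(u_j)$ are real-analytic. They separate points by Appendix B.

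Their differentials must have rank $p$ somewhere. Otherwise the constant rank theorem, at a point of maximal rank, would give a curve on which all of them are constant. By analyticity the rank is $p$ outside a null set, which does not depend on the noise.

Let $\theta^*$ lie outside that set. For small $\xi$, the differential of $g_m$ at $\theta^*$ is a nonzero multiple of that of the corresponding ratio at $i\xi$. Hence finitely many $g_m$ have jointly injective differential. This gives $\|g(\theta)\|\ge c|\theta-\theta^*|$ for nearby $\theta$ with the same support, and Step 3 yields the rate. ∎
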